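# No Borel characterization of mixed-integer convex representability in dimension eight and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeroslow and Lowe (1984) characterized the sets with rational mixed-integer linear formulations. Lubin, Zadik and Vielma (2017) began the classification of the sets whose formulations may use arbitrary closed convex constraints (MICP representable sets), and Xu, Wei and Yu (2026) completed it for compact sets. We show that for every $n\ge 8$ the MICP representable subsets of $\mathbb Z^n$ form a complete analytic family. Hence representability is not equivalent to any condition built from the statements "$x\in S$" by countable conjunctions, countable disjunctions and negations. Rational MICP representability also has no such characterization, even among integral cones in $\mathbb Z^9$. We give an explicit subset of $\mathbb Z^8$ that is not MICP representable, although its intersection with every bounded box has a rational linear formulation with 11 integer variables. We also show that some decidable subset of $\mathbb Z^8$ is MICP representable, but only through integer variables that exceed every computable bound.

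*Key words:* Mixed integer nonlinear programming; Mixed integer representability; Integral cones; Descriptive set theory

## 1. Introduction

Representability theory asks how to tell, by looking at a set, whether it is the feasible region of a mixed-integer program of a given kind. For rational mixed-integer linear programming (MILP) the answer is the theorem of Jeroslow and Lowe [5]: the set must be a finite union of rational polytopes plus a finitely generated integral cone. An algebraic version is given in [1], and a characterization for binary formulations with one convex quadratic constraint in [3].

The study of general mixed-integer convex programming (MICP) formulations was started by Lubin, Zadik and Vielma [8, 9, 7]. They showed that a set is MICP representable exactly when it is the union of the projections of the integer-indexed members of a closed convex family [9, Theorem 1]. To apply this criterion one must find the family, which amounts to finding the formulation. They therefore looked for conditions on the set itself. They obtained a necessary condition, the *midpoint lemma*, and isolated five regularity properties modeled on the linear case. Under a rationality assumption they characterized the representable compact sets and the representable subsets of $\mathbb N$. Later, [16] showed that the convex pieces of a representable set can have infinitely many shapes and recession cones. Most recently, Xu, Wei and Yu [15] removed the rationality assumption for compact sets, which are representable exactly when they are finite unions of compact convex sets. They also treated closed cones and certain epigraphs.

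These results suggest that a long enough list of obstructions and regularity properties might characterize MICP representability in general. We show that this is impossible, already for sets of integer vectors in a fixed dimension. The conditions we exclude are the *Borel* ones, which are those obtained from membership statements by countably many logical operations. Our contributions are the following.

1. **The exact complexity of MICP representability.** To each tree $\mathcal T$ we associate a set $S_{\mathcal T}\subseteq\mathbb Z^8$. It has a formulation with 14 integer variables if $\mathcal T$ has an infinite branch, and no formulation otherwise (Theorem 2). Consequently, for $n\ge8$, representability of subsets of $\mathbb Z^n$ is complete analytic and has no Borel characterization (Corollary 1). In this sense the search over convex families in [9, Theorem 1] cannot be eliminated.

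2. **Failure of the local-to-global principle.** We give an explicit non-representable subset of $\mathbb Z^8$ whose intersections with bounded boxes all have rational MILP formulations with 11 integer variables (Theorem 3). Its non-representability cannot be detected by the midpoint lemma, or by any other lower bound on the number of integer variables needed for its bounded parts.

3. **Formulations without computable bounds.** Some decidable subset of $\mathbb Z^8$ is MICP representable, but in none of its formulations can the integer variables be bounded by a computable function of the represented point (Theorem 4).

4. **The limits of rationality and regularity.** There is still no Borel characterization if we require rational MICP formulations and consider only integral cones in $\mathbb Z^9$. There is also none for non-closed subsets of $[0,1]$ (Corollary 2).

Our sets impose divisibility conditions on certain faces of a convex set. Placing data on infinitely many faces is an idea from [16, Lemma 2.1], and our first step in analyzing a formulation extends the parity argument of the midpoint lemma. The main new ingredient is an obstruction that is obtained by differentiating the integer variables of a formulation (Proposition 2).

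The use of descriptive complexity to rule out a classification is well established in other areas [4, 14]. Our encoding of trees was suggested by the colorings of non-dominating subgraphs of the shift graph used by Todorčević and Vidnyánszky [14]. The iterated ultrafilter of Section 4.3 is a standard device of Ramsey theory (cf. [13]).

Section 2 gives definitions and introduces the sets we work with. Section 3 states the main results, Section 4 proves them, and Section 5 contains the proofs of three auxiliary lemmas. We write $\mathbb N=\{0,1,2,\dots\}$, $\boldsymbol e(i)$ for the $i$-th unit vector, and $\operatorname{proj}_x$, $\operatorname{proj}_z$ for the projections onto the indicated variables. We let $p_0<p_1<\cdots$ be the odd primes and $P(j)=p_0p_1\cdots p_j$.

## 2. Mixed-integer convex representability of lattice sets

We use the terminology of [9].

**Definition 1.** A closed convex set $M\subseteq\mathbb R^{n+p+d}$ *induces an MICP formulation* of $S\subseteq \mathbb R^n$ with $d$ integer variables if
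$$S=\operatorname{proj}_x\big(M\cap(\mathbb R^{n+p}\times\mathbb Z^d)\big).$$
In that case $S$ is **MICP representable**, and the least possible $d$ is its **MICP dimension**. The formulation is a rational MILP formulation if $M$ is a rational polyhedron. The set $S$ is **rational MICP representable** if $M$ can be chosen so that every rational affine image of $\operatorname{proj}_z(M)$ is bounded or has a nonzero integer recession direction. □

A set $S$ is *$w$-strongly nonconvex* if it has $w$ points such that no midpoint of two distinct ones belongs to $S$. The midpoint lemma [9, Lemma 2] says that every formulation of such a set has at least $\log_2 w$ integer variables.

### 2.1. Hole-free sets

Call $\Gamma\subseteq\mathbb Z^m$ *hole-free* if $\operatorname{conv}(\Gamma)\cap\mathbb Z^m=\Gamma$. Equivalently, $\Gamma$ is the set of integer points of a convex set, which need not be closed. The next lemma, proved in Section 5, lets us ignore continuous variables and closedness.

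**Lemma 1.** *Let $S\subseteq\mathbb Z^n$.*

*(a) If $M$ induces an MICP formulation of $S$ with $d$ integer variables, then $\Gamma=\{(\boldsymbol x,\boldsymbol z)\in\mathbb Z^{n+d}:\exists\boldsymbol y\text{ s.t. }(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in M\}$ is hole-free and $\operatorname{proj}_x(\Gamma)=S$.*

*(b) If $S=\operatorname{proj}_x(\Gamma)$ for a hole-free set $\Gamma\subseteq\mathbb Z^m$, then $S$ has MICP dimension at most $m$. Moreover, the intersection of $S$ with any bounded box has a rational MILP formulation with $m$ integer variables.*

### 2.2. Borel conditions and trees

For a countable set $X$, we give the space $2^X$ of its subsets the product topology.

**Definition 2.** A family $\mathcal A\subseteq2^X$ is **Borel** if it lies in the $\sigma$-algebra generated by the families $\{S:x\in S\}$, $x\in X$. It is **analytic** if it is the projection of a Borel subset of $2^X\times2^Y$ for some countable $Y$. It is **complete analytic** if it is analytic and every analytic subset of $2^{\mathbb N}$ is the preimage of $\mathcal A$ under a continuous map. □

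A complete analytic family is not Borel, because there are analytic sets that are not Borel [6, Theorem 14.2].

**Example 1.** The following conditions on $S\subseteq\mathbb Z^n$ are Borel: being $w$-strongly nonconvex, being periodic, and being of the Jeroslow–Lowe form. So is any condition whose quantifiers range only over integers, rational polytopes, finite point configurations and similar countable collections. This holds even if the tests applied to the finite configurations are not computable. □

Let $\mathsf F$ be the collection of finite sets of positive integers. A *tree* is a family $\mathcal T\subseteq\mathsf F$ that contains $\emptyset$ and all initial segments of its members. A *branch* of $\mathcal T$ is an infinite set all of whose finite initial segments belong to $\mathcal T$. Replacing a sequence $(m_1,m_2,\dots)$ by the set of partial sums of $(m_1+1,m_2+1,\dots)$ identifies the usual trees on $\mathbb N$ with these. We use the following classical result.

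**Theorem 1** ([6, Theorem 27.1], [10, Chapter 16]). *The trees that have a branch form a complete analytic subset of $2^{\mathsf F}$. The set of programs that decide a tree having a branch is not arithmetical.*

### 2.3. Block systems

Index the coordinates of $\mathbb R^8$ by the pairs $(i,j)\in\{0,1,2\}^2\setminus\{(0,0)\}$, and let
$$\boldsymbol b(\kappa,\eta)=(\kappa^i\eta^j)_{(i,j)},\qquad H=\operatorname{conv}\big(\boldsymbol b(\mathbb R^2)\big),\qquad \tau(\boldsymbol x)=x_{01}.$$
Thus $\tau(\boldsymbol b(\kappa,\eta))=\eta$. For $k,t\in\mathbb N$ let $q_{k,t}$ be the affine function on $\mathbb R^8$ with
$$q_{k,t}(\boldsymbol b(\kappa,\eta))=(\kappa-k)^2(\eta-t)^2.$$
It is nonnegative on $H$. A *representation* of $\boldsymbol x\in H$ is a convex combination $\boldsymbol x=\sum_j\lambda_j\boldsymbol b(\kappa_j,\eta_j)$ with all $\lambda_j>0$. For any representation,
$$q_{k,t}(\boldsymbol x)=0\quad\Longleftrightarrow\quad\text{for every }j,\ \ \kappa_j=k\ \text{ or }\ \eta_j=t.\tag{1}$$
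Every $\boldsymbol b(\kappa_0,\eta_0)$ is an extreme point of $H$, since it is the only zero in $H$ of the nonnegative affine function corresponding to $(\kappa-\kappa_0)^2+(\eta-\eta_0)^2$.

**Definition 3.** A **block system** is a sequence $(F_k,\pi_k)_{k\in\mathbb N}$ in which $\pi_k$ is a prime and $F_k$ is a nonempty set of positive multiples of $\pi_k$. A **flag** is a pair $(k,t)$ with $t\in F_k$. It is **tight** at $\boldsymbol x$ if $q_{k,t}(\boldsymbol x)=0$. We let
$$H^\circ=H\setminus\{\boldsymbol b(k,t):(k,t)\in\mathbb N^2\text{ is not a flag}\},$$
and for $I\subseteq\mathbb N$ we let
$$S(I)=\{\boldsymbol x\in H^\circ\cap\mathbb Z^8:\ \pi_k\mid\tau(\boldsymbol x)\text{ for every flag }(k,t)\text{ with }k\in I\text{ that is tight at }\boldsymbol x\}.\quad\square$$

The set $H^\circ$ is convex, because only extreme points were removed. Clearly $S(I\cup I')=S(I)\cap S(I')$. Also,
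$$\boldsymbol b(k,t)\in S(I)\quad\text{for every flag }(k,t).\tag{2}$$
Indeed, a flag $(k',t')$ that is tight at this point has $k'=k$ or $t'=t$, and in both cases $t\in F_{k'}$. The following lemma is proved in Section 5.

**Lemma 2.** *For every $\boldsymbol x\in\mathbb Z^8$ there is a finite set $J_{\boldsymbol x}\subseteq\mathbb N$ such that the truth of $\boldsymbol x\in S(I)$ depends only on $I\cap J_{\boldsymbol x}$. If $k\mapsto\pi_k$ is computable and the set of flags is decidable, then $J_{\boldsymbol x}$ can be computed from $\boldsymbol x$, and membership can be decided from $\boldsymbol x$ and $I\cap J_{\boldsymbol x}$.*

## 3. Main results

The results of this section are proved in Section 4.

### 3.1. The complexity of MICP representability

**Theorem 2.** *There is a continuous map $\mathcal T\mapsto S_{\mathcal T}$ from trees to nonempty subsets of $\mathbb Z^8\setminus\{\boldsymbol 0\}$ with the following properties.*

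*(a) If $\mathcal T$ has a branch, then $S_{\mathcal T}$ has MICP dimension at most 14.*

*(b) If $\mathcal T$ has no branch, then $S_{\mathcal T}$ is not MICP representable.*

*(c) A single algorithm decides whether $\boldsymbol x\in S_{\mathcal T}$ using finitely many membership queries to $\mathcal T$.*

**Corollary 1.** *For every $n\ge8$, the MICP representable subsets of $\mathbb Z^n$ form a complete analytic family. In particular, every Borel condition that is necessary for their representability holds for some non-representable set, and every Borel condition that is sufficient fails for some representable set.*

The corollary applies to any countable list of Borel obstructions taken together. By contrast, the characterization of compact sets in [15] is a Borel condition for the Hausdorff metric: for each $k$, the unions of at most $k$ compact convex sets form a closed family.

### 3.2. Bounded parts do not determine representability

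A formulation of $S$ restricts to a formulation of each intersection of $S$ with a box, with the same integer variables. It is therefore necessary that the MICP dimensions of these intersections be bounded. This is stronger than the condition given by the midpoint lemma, but it is not sufficient.

**Theorem 3.** *Let $\pi_k=p_k$, let $F_k$ consist of all positive multiples of $p_k$, and let $S=S(\mathbb N)\subseteq\mathbb Z^8$. Then $S$ is not MICP representable. However, its intersection with every bounded box has a rational MILP formulation with 11 integer variables. In particular, $S$ is not $w$-strongly nonconvex for any $w>2^{11}$.*

### 3.3. The size of the integer variables

**Theorem 4.** *There is a decidable set $S\subseteq\mathbb Z^8$ of MICP dimension at most 14 with the following property. For every $M$ that induces an MICP formulation of $S$, with any number of variables, and every computable $f:\mathbb Z^8\to\mathbb N$, there is an $\boldsymbol x\in S$ such that all $(\boldsymbol x,\boldsymbol y,\boldsymbol z)\in M$ with $\boldsymbol z$ integral satisfy $\|\boldsymbol z\|_\infty>f(\boldsymbol x)$.*

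### 3.4. Rationality, regularity and boundedness

An *integral cone* is a set of integer vectors that contains $\boldsymbol 0$ and is closed under addition. It is a locally finite union of translates of a point, it is periodic, and it is generated from $\{\boldsymbol 0\}$ by its periods. It thus has the first four regularity properties of [9, Corollary 3]. The fifth property, finite generation, would make it rational MILP representable. Without that property, the full complexity of Corollary 1 returns.

**Corollary 2.** *(a) The MICP representable integral cones in $\mathbb Z^9$ form a complete analytic family, and the rational MICP representable ones do not form a Borel family.*

*(b) There is a countable set $X\subseteq[0,1]$ whose MICP representable subsets form a complete analytic family.*

Part (b) shows that in the characterization of [15], compactness cannot be weakened to boundedness at the price of a more complicated Borel condition.

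We do not claim that the constants 8, 11 and 14 are optimal. Corollary 1 concerns arbitrary closed convex constraints, and it does not exclude Borel characterizations for restricted classes such as second-order cone formulations.

## 4. Proofs of main results

Proposition 1 gives a condition on a block system under which $S(I)$ is representable, and Proposition 2 gives one under which it is not. In Section 4.5 we construct a block system for which the existence of a branch decides between them.

### 4.1. A sufficient condition

**Proposition 1.** *Let $\nu$ be a function from positive integers to squarefree positive integers. Suppose that for every $k\in I$ it takes a constant value $\nu_k$ on $F_k$, and that $\pi_k\mid\nu_k$. Then $S(I)$ is the projection of a hole-free subset of $\mathbb Z^{11}$.*

*Proof.* To every flag $(k,t)$ with $k\in I$ we associate two linear equations in $(\boldsymbol x,\boldsymbol z)\in\mathbb R^8\times\mathbb R^2$:
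$$\tau(\boldsymbol x)=\pi_kz_1-\pi_k^2z_2,\tag{3a}$$
$$\frac{\nu_k}{\pi_k}\,\big(\tau(\boldsymbol x)-t\big)=\nu_kz_1-tz_2.\tag{3b}$$
Let $C_0$ be the set of $(\boldsymbol x,\boldsymbol z)\in H^\circ\times\mathbb R^2$ that satisfy (3a) for all such flags tight at $\boldsymbol x$. Define $C_1$ in the same way using (3b). A flag that is tight at an interior point of a segment of $H$ is tight at both ends, so $C_0$ and $C_1$ are convex. Hence
$$\Gamma=\big((C_0\cap\mathbb Z^{10})\times\{0\}\big)\cup\big((C_1\cap\mathbb Z^{10})\times\{1\}\big)$$
is hole-free. At an integer point, each of the two equations implies $\pi_k\mid\tau(\boldsymbol x)$. For (3b), this holds because $\pi_k$ divides $t$ and $\nu_k$ but not $\nu_k/\pi_k$. Thus $\operatorname{proj}_x(\Gamma)\subseteq S(I)$.

Conversely, let $\boldsymbol x\in S(I)$ and consider the flags $(k,t)$ with $k\in I$ that are tight at $\boldsymbol x$. If they involve at most two distinct primes $\pi_k$, we solve (3a). With no prime we take $\boldsymbol z=\boldsymbol 0$, and with one prime $\pi$ we take $\boldsymbol z=(\tau(\boldsymbol x)/\pi,0)$. With two primes $\pi,\pi'$ we write $\tau(\boldsymbol x)=\pi\pi'v$ and take $\boldsymbol z=((\pi+\pi')v,\,v)$.

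Otherwise three of these flags, say $(k_1,t_1),(k_2,t_2),(k_3,t_3)$, have distinct first entries. Fix a representation of $\boldsymbol x$. By (1), every $\eta_j$ equals at least two of $t_1,t_2,t_3$. So all the $\eta_j$ have the same value $t^*=\tau(\boldsymbol x)$. If all the flags under consideration have $t=t^*$, then $\boldsymbol z=\boldsymbol 0$ solves (3b).

In the remaining case one of them, $(k^*,t)$, has $t\neq t^*$. Then (1) gives $\boldsymbol x=\boldsymbol b(k^*,t^*)$, and $(k^*,t^*)$ is a flag because $\boldsymbol x\in H^\circ$. Take
$$\boldsymbol z=\big(t^*/\pi_{k^*},\ \nu(t^*)/\pi_{k^*}\big)\in\mathbb Z^2.$$
Any flag $(k,t)$ under consideration has $k=k^*$ or $t=t^*$. In both cases $t^*\in F_k$, so $\nu_k=\nu(t^*)$. Equation (3b) then reads $\nu(t^*)(t^*-t)/\pi_k=\nu(t^*)(t^*-t)/\pi_{k^*}$, which holds in both cases. □

### 4.2. Linear algebra from a formulation

The next lemma contains everything we need to know about a formulation of $S(I)$.

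**Lemma 3.** *Suppose $S(I)$ is MICP representable. Then there are $m\in\mathbb N$, a coloring of the flags with finitely many colors, and vectors $\boldsymbol w(k,t)\in\mathbb Z^m$ with first coordinate $1$ and second coordinate $t$, such that the following holds. For each flag $(k,t)$ with $k\in I$ there is $\boldsymbol\beta(k,t)\in\mathbb Z^m$ with*
$$\pi_k\,\boldsymbol\beta(k,t)^T\boldsymbol w(k',t')=t'-t\tag{4}$$
*for all flags $(k',t')$ that have the color of $(k,t)$ and satisfy $k'=k$ or $t'=t$.*

*Proof.* By Lemma 1, $S(I)=\operatorname{proj}_x(\Gamma)$ for a hole-free set $\Gamma\subseteq\mathbb Z^{8+d}$. Let $m=9+d$. By (2), for each flag we can choose
$$\boldsymbol w(k,t)=(1,\boldsymbol b(k,t),\boldsymbol z)\in\{1\}\times\Gamma.$$
We order the coordinates so that $\tau$ comes second, and color each flag by the residue of $\boldsymbol w(k,t)$ modulo $m$.

Fix a flag $(k,t)$ with $k\in I$. Let $\Sigma$ be the set of the vectors $\boldsymbol w(k',t')$ that occur in (4), and let $g(\boldsymbol w)=(w_2-tw_1)/\pi_k$. An integer point of $\operatorname{conv}(\Sigma)$ has the form $(1,\boldsymbol x,\boldsymbol z)$ with $(\boldsymbol x,\boldsymbol z)\in\Gamma$ and $q_{k,t}(\boldsymbol x)=0$. Hence $\pi_k\mid\tau(\boldsymbol x)$, and $g$ is integral at that point.

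Choose a basis $\boldsymbol w^1,\dots,\boldsymbol w^s\in\Sigma$ of $\operatorname{span}(\Sigma)$, and put $\boldsymbol u^j=(\boldsymbol w^j-\boldsymbol w^1)/m\in\mathbb Z^m$ for $2\le j\le s$. The vectors $\boldsymbol u^j$ have first coordinate $0$. So every integer point of $\operatorname{span}(\Sigma)$ is an integer combination of $\boldsymbol w^1,\boldsymbol u^2,\dots,\boldsymbol u^s$ plus an integer vector $\boldsymbol u=\sum_j\mu_j\boldsymbol u^j$ with $0\le\mu_j<1$. Since $s\le m$, the integer points $\boldsymbol w^1$, $\boldsymbol w^1+\boldsymbol u^j$ and $\boldsymbol w^1+\boldsymbol u$ all lie in $\operatorname{conv}(\Sigma)$.

It follows that $g$ is integral on $\mathbb Z^m\cap\operatorname{span}(\Sigma)$. This lattice is a direct summand of $\mathbb Z^m$, so $g$ agrees on it with a linear form with integer coefficients. This form is $\boldsymbol\beta(k,t)$. □

We would like to differentiate (4) with respect to $t'$ at $t'=t$. To give this a meaning, we pass to a field in which $t$ is transcendental.

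### 4.3. A field of generic values

Let $\Omega=\mathbb N^{\mathbb N}$ with the product topology, and write its points as $\xi=(\xi_0,\xi_1,\dots)$. For a function $f$ on $\Omega$ and $u\in\mathbb N$, let $f_u(\xi)=f(u,\xi_0,\xi_1,\dots)$. For $A\subseteq\Omega$, define $A_u$ through its indicator function. We use the following principle.

> **Descent.** Suppose a nonempty family of locally constant functions on $\Omega$ contains, together with each member $f$, at least one $f_u$. Then it contains a constant function.

To see this, choose $u_0,u_1,\dots$ successively so that $f_{u_0},(f_{u_0})_{u_1},\dots$ remain in the family. Then use that $f$ is constant near $(u_0,u_1,\dots)$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. We declare $\Omega$ *large* and $\emptyset$ not large, and for the other clopen sets we define
$$A\text{ is large}\quad\Longleftrightarrow\quad\{u:A_u\text{ is large}\}\in\mathcal U.\tag{5}$$
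This recursion is well-founded by descent, and (5) also holds for $\emptyset$ and $\Omega$.

The large sets form an ultrafilter on the algebra of clopen sets. Indeed, consider the laws "exactly one of $A$ and $\Omega\setminus A$ is large" and "$A\cap A'$ is large if and only if both sets are large". If a pair $(A,A')$ violates one of them, then by (5) so does some pair $(A_u,A'_u)$. Pairs of trivial sets violate neither, so by descent no pair does.

We say that a clopen condition holds *almost everywhere* (a.e.) if it defines a large set. Given a large set $A$ and $i\in\mathbb N$, we can use (5) to choose $i\le u_0<u_1<\cdots$ so that all successive sections of $A$ are large. Then $(u_0,u_1,\dots)\in A$, because $A$ is closed. Applying this to complements gives:
$$\text{a clopen condition that holds for all strictly increasing }\xi\text{ with }\xi_0\ge i\text{ holds a.e.}\tag{6}$$

Let $K$ be the ring of locally constant functions $\Omega\to\mathbb Q$ modulo equality almost everywhere. It is a field that contains $\mathbb Q$. Put $(\theta f)(\xi)=f(\xi_1,\xi_2,\dots)$. Since $(\theta f)_u=f$, condition (5) shows that $\theta$ induces a field embedding $K\to K$. The subfields
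$$K_i=\theta^i(K)$$
decrease with $i$. The field $K_i$ consists of the classes of the locally constant functions that depend only on $(\xi_i,\xi_{i+1},\dots)$.

**Lemma 4.** *If $s_1,\dots,s_r\in K$ are algebraically independent over $\mathbb Q$, then they are algebraically independent over $K_i$ for some $i\ge1$.*

*Proof.* We first show that $K_\infty:=\bigcap_iK_i$ equals $\mathbb Q$. Let $f$ be a locally constant function whose class lies in $K_\infty\setminus\mathbb Q$. Then $f=\theta g$ a.e. for some $g$. Since $\theta$ is injective, the class of $g$ also lies in $K_\infty\setminus\mathbb Q$. By (5), $f_u=g$ a.e. for some $u$. The family of all such $f$ therefore satisfies the hypothesis of descent unless it is empty. It contains no constant, so it is empty.

Next, a polynomial that is irreducible over $K_j$ remains irreducible over $K$. If it factors over $K$, then its value at almost every $\xi$ is a product of two nonconstant polynomials over $\mathbb Q$. Choose such a factorization as a function of that value. The coefficients of the factors are then locally constant and depend only on $(\xi_j,\xi_{j+1},\dots)$, and their degrees are a.e. constant. This gives a factorization over $K_j$.

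Now take a counterexample to the lemma with $r$ minimal. Choose $i\ge 1$ such that $s_1,\dots,s_{r-1}$ are independent over $K_i$. The polynomials over $K_i$ that vanish at $(s_1,\dots,s_r)$ form a prime ideal of height one. It is generated by a single polynomial $\Phi$, which we normalize to have some coefficient equal to $1$.

For each $j\ge i$, some irreducible polynomial $\Phi_j$ over $K_j$ vanishes at the same point. It is divisible by $\Phi$ and irreducible over $K$, so it is a scalar multiple of $\Phi$. Hence the coefficients of $\Phi$ lie in $K_j$ for all $j\ge i$, and therefore in $\mathbb Q$. This contradicts independence over $\mathbb Q$. □

### 4.4. An obstruction

The following lemma is a form of the familiar fact that, in characteristic zero, the logarithmic derivative of a function has a pole where the function vanishes. We prove it in Section 5.

**Lemma 5.** *Let $L$ be a finitely generated extension of $\mathbb Q$ and let $\mathcal O\supseteq\mathbb Q$ be a valuation ring of $L$. Let $t\neq0$ lie in its maximal ideal, and let $y_1,\dots,y_r\in\mathcal O$. Then there is a derivation $\partial:L\to L$ with $\partial y_j\in\mathcal O$ for all $j$ and $(\partial t)/t\notin\mathcal O$.*

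**Proposition 2.** *Suppose there are locally constant functions $t,k_1,k_2,\ldots:\Omega\to\mathbb N$ such that, for every $i\ge1$, the function $k_i$ depends only on $(\xi_i,\xi_{i+1},\dots)$ and, almost everywhere,*
$$k_i\in I,\qquad t\in F_{k_i},\qquad\pi_{k_i}^2\nmid t,\qquad\pi_{k_i}\ge\xi_i.\tag{7}$$
*Then $S(I)$ is not MICP representable.*

*Proof.* Suppose it is representable, and apply Lemma 3. For each color $c$ and each $t'\in\mathbb N$, choose a rational $m\times m$ matrix $\boldsymbol A_c(t')$ whose columns span the same space as the vectors $\boldsymbol w(k',t')$ of color $c$ with this value of $t'$. For each $k'$, choose $\boldsymbol R_c(k')$ in the same way from the vectors of color $c$ with this value of $k'$. Any rational-valued function of $t$ and $k_i$ is locally constant on $\Omega$, and we regard it as an element of $K$.

*Choice of the block.* Let $L\subseteq K$ be the field generated by $t$ and the entries of the finitely many matrices $\boldsymbol A_c(t)$. By Lemma 4, there is an $i$ such that a transcendence basis of $L$ over $\mathbb Q$ is algebraically independent over $K_i$. Fix this $i$.

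The flag $(k_i,t)$ has almost everywhere one color $c$. Write
$$\pi=\pi_{k_i},\quad\boldsymbol A=\boldsymbol A_c(t),\quad\boldsymbol R=\boldsymbol R_c(k_i),\quad\boldsymbol w=\boldsymbol w(k_i,t),\quad\boldsymbol\beta=\boldsymbol\beta(k_i,t),$$
where $\boldsymbol w$ and $\boldsymbol\beta$ are set to zero at points where (7) fails. The entries of $\boldsymbol A$ lie in $L$, and those of $\boldsymbol R$ lie in $K_i$. Over $K$, the vector $\boldsymbol w$ lies in the column spaces of both $\boldsymbol A$ and $\boldsymbol R$, because coefficients can be chosen pointwise as functions of $(k_i,t)$. We have $w_1=1$ and $w_2=t$, and (4) gives
$$\boldsymbol\beta^T\boldsymbol A=\boldsymbol 0,\qquad\big(\pi\boldsymbol\beta-\boldsymbol e(2)+t\,\boldsymbol e(1)\big)^T\boldsymbol R=\boldsymbol 0.\tag{8}$$

*The valuation.* Let $\mathcal O$ consist of those $f\in K$ for which, almost everywhere, the denominator of $f(\xi)$ is not divisible by the prime $\pi(\xi)$. This is a valuation ring of $K$. It contains $\mathbb Q$, because by (6) and (7) the prime $\pi$ exceeds any given integer almost everywhere. It also contains the entries of $\boldsymbol w$ and $\boldsymbol\beta$. The element $\pi$ lies in its maximal ideal, and $t/\pi$ is a unit by (7).

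Let $\boldsymbol A'$ consist of a maximal independent set of columns of $\boldsymbol A$. Let $\boldsymbol A''$ be a maximal square submatrix of $\boldsymbol A'$ whose determinant has least valuation. By Cramer's rule, $\boldsymbol Y=\boldsymbol A'(\boldsymbol A'')^{-1}$ has entries in $\mathcal O\cap L$. It has the same column space as $\boldsymbol A$ and contains an identity submatrix. Hence $\boldsymbol w=\boldsymbol Y\boldsymbol a$, where $\boldsymbol a$ is a subvector of $\boldsymbol w$ and so has entries in $\mathcal O$.

*The derivation.* Apply Lemma 5 to $L$, $\mathcal O\cap L$, $t$ and the entries of $\boldsymbol Y$. We obtain a derivation $\partial$ of $L$ such that $\partial\boldsymbol Y$ has entries in $\mathcal O$ and $(\partial t)/t\notin\mathcal O$.

We extend $\partial$ to a derivation of $K$ that vanishes on $K_i$. This is possible because the chosen transcendence basis of $L$ is part of a transcendence basis of $K$ over $K_i$. In characteristic zero a derivation can be prescribed freely on a transcendence basis, and it extends uniquely to algebraic extensions.

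Since $\partial\boldsymbol R=\boldsymbol 0$ and $\boldsymbol w$ lies in the column space of $\boldsymbol R$, so does $\partial\boldsymbol w$. The second equation in (8) therefore yields
$$\pi\,\boldsymbol\beta^T\partial\boldsymbol w=\partial w_2-t\,\partial w_1=\partial t.$$
The first equation in (8) yields
$$\boldsymbol\beta^T\partial\boldsymbol w=\boldsymbol\beta^T\boldsymbol Y\,\partial\boldsymbol a+\boldsymbol\beta^T(\partial\boldsymbol Y)\boldsymbol a=\boldsymbol\beta^T(\partial\boldsymbol Y)\boldsymbol a\in\mathcal O.$$
Thus $\partial t\in\pi\mathcal O=t\mathcal O$, a contradiction. □

To construct the functions required by Proposition 2, we use
$$h_\xi(j)=\max\{\xi_l:\ j\le l\le j+\xi_j\}.\tag{9}$$
For fixed $j$ this is locally constant in $\xi$ and depends only on $(\xi_j,\xi_{j+1},\dots)$. Moreover,
$$h_\xi(j)\ge\xi_i\qquad\text{whenever }j<i\text{ and }\xi_j\ge i.\tag{10}$$

*Proof of Theorem 3.* Take $t(\xi)=P(h_\xi(0))$ and $k_i(\xi)=\xi_i$. By (10), the conditions (7) hold whenever $\xi_0\ge i$, so they hold almost everywhere by (6). Proposition 2 shows that $S$ is not representable.

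By Lemma 2, in any given bounded box $S$ agrees with $S(\{0,\dots,j\})$ for large $j$. Proposition 1 applies to the latter set with the constant function $\nu=P(j)$, and Lemma 1(b) gives the required MILP formulation.

Finally, a finite set of points witnessing that $S$ is $w$-strongly nonconvex lies in some box, and it witnesses the same for the intersection of $S$ with that box. The midpoint lemma then gives $w\le2^{11}$. □

### 4.5. Encoding trees

We define one block system, which does not depend on the tree. Fix a computable bijection $(n,B)\mapsto\langle n,B\rangle$ from the pairs consisting of $n\in\mathbb N$ and a finite family $B\subseteq\mathsf F$ onto $\mathbb N$. For a positive integer $t$, define $n(t)$ and $B(t)$ by letting $\langle n(t),B(t)\rangle$ be the exponent of $2$ in $t$.

A *window* is a set $W=\{\ell,\ell+1,\dots,r\}$ with $1\le\ell\le r$. For $B\subseteq\mathsf F$ let
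$$B[W]=\{c\in B:c\cap W\neq\emptyset\}.$$
Through a computable bijection, we identify the indices $k\in\mathbb N$ with the pairs $(W,D)$, where $W$ is a window and $D\subseteq\mathsf F$ is a finite family with $D=D[W]$. For $k=(W,D)$ and $r=\max W$ we set
$$\pi_k=p_r,\qquad F_k=\{t\ge1:\ p_r\mid t,\ \ n(t)\in W,\ \ B(t)[W]=D\}.$$
Each $F_k$ is nonempty. For a tree $\mathcal T$ let
$$I_{\mathcal T}=\{(W,D):\ D\text{ contains every }c\in\mathcal T[W]\text{ with }\max c\le\max W\},\qquad S_{\mathcal T}=S(I_{\mathcal T}).$$

*Proof of Theorem 2.* Whether $k\in I_{\mathcal T}$ is decided by finitely many queries to $\mathcal T$, so Lemma 2 gives continuity and (c). The set $S_{\mathcal T}$ is nonempty by (2). It omits $\boldsymbol 0=\boldsymbol b(0,0)$ because $(0,0)$ is not a flag.

(a) Let $a=\{a_1<a_2<\cdots\}$ be a branch. Split $I_{\mathcal T}$ into the set $I_1$ of indices whose window is disjoint from $a$ and the set $I_2$ of those whose window meets $a$. We verify the hypothesis of Proposition 1 for each of them.

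For $I_1$, let
$$\nu(t)=P\big(\min\{a_j:a_j>n(t)\}\big).$$
Let $k=(W,D)\in I_1$, $r=\max W$ and $t\in F_k$. Since $n(t)\in W$ and $W\cap a=\emptyset$, the minimum is the first element of $a$ above $r$. So $\nu$ is constant on $F_k$, and its value is divisible by $p_r$.

For $I_2$, let $l(t)$ be the largest $l\ge1$ with $\{a_1,\dots,a_l\}\in B(t)$, or $0$ if there is none, and let
$$\nu(t)=P(a_{l(t)+1}).$$
Let $k=(W,D)\in I_2$, $r=\max W$ and $t\in F_k$. The set $a\cap\{1,\dots,r\}$ belongs to $\mathcal T$ and meets $W$, so it belongs to $D\subseteq B(t)$. Every longer initial segment of $a$ also meets $W$, so it belongs to $B(t)$ if and only if it belongs to $D$. Hence $l(t)$ is constant on $F_k$ and $a_{l(t)+1}>r$, as required.

Proposition 1 gives hole-free sets $\Gamma_1,\Gamma_2\subseteq\mathbb Z^{11}$ that project onto $S(I_1)$ and $S(I_2)$. The set
$$\{(\boldsymbol x,\boldsymbol z,\boldsymbol z'):(\boldsymbol x,\boldsymbol z)\in\Gamma_1,\ (\boldsymbol x,\boldsymbol z')\in\Gamma_2\}\subseteq\mathbb Z^{14}$$
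is hole-free and projects onto $S(I_1)\cap S(I_2)=S_{\mathcal T}$. Now apply Lemma 1(b).

(b) Suppose $\mathcal T$ has no branch. For $\xi\in\Omega$, let $\mathcal T_\xi$ consist of the sets $c=\{c_1<\dots<c_l\}\in\mathcal T$ such that
$$c_{j+1}\le h_\xi(c_j)\qquad\text{for }0\le j<l,\quad\text{where }c_0=0.\tag{11}$$
This is a finitely branching tree without a branch, so it is finite by König's lemma. If $h_{\xi'}$ agrees with $h_\xi$ at $0$ and at all elements of members of $\mathcal T_\xi$, then $\mathcal T_{\xi'}=\mathcal T_\xi$, by induction on the size of $c$. Hence $\xi\mapsto\mathcal T_\xi$ is locally constant, and so is
$$t(\xi)=2^{\langle\xi_0,\mathcal T_\xi\rangle}\,P(h_\xi(0)).$$

For $i\ge1$, let $\xi^{(i)}$ be obtained from $\xi$ by replacing each of $\xi_0,\dots,\xi_{i-1}$ by $i$. Put
$$W=\{i,\dots,\max(i,\xi_i)\},\qquad k_i(\xi)=\big(W,\ \mathcal T_{\xi^{(i)}}[W]\big).$$
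The function $k_i$ is locally constant and depends only on $(\xi_i,\xi_{i+1},\dots)$. By (6), it suffices to verify (7) when $\xi$ is strictly increasing and $\xi_0\ge i$. In that case $r=\max W=\xi_i$ and $\xi_0\in W$. We make two observations.

- For $j\ge i$, we have $h_\xi(j)=h_{\xi^{(i)}}(j)\ge\xi_j\ge r$.
- For $j<i$, both $h_\xi(j)$ and $h_{\xi^{(i)}}(j)$ are at least $r$, by (10).

If $c$ meets $W$ and $c_j<i$, then $c_{j+1}\le r$. So for such $c$, the inequalities in (11) with $c_j<i$ hold automatically for both $\xi$ and $\xi^{(i)}$, and the remaining inequalities are the same for both. Therefore
$$\mathcal T_\xi[W]=\mathcal T_{\xi^{(i)}}[W].$$
Since $h_\xi\ge r$ everywhere, $\mathcal T_\xi$ contains every member of $\mathcal T$ that is contained in $\{1,\dots,r\}$. Thus $k_i(\xi)\in I_{\mathcal T}$.

We also have $n(t(\xi))=\xi_0\in W$ and $B(t(\xi))=\mathcal T_\xi$. As $h_\xi(0)\ge r$, the prime $p_r$ divides $t(\xi)$ exactly once. Hence $t(\xi)\in F_{k_i(\xi)}$ and $\pi_{k_i(\xi)}^2\nmid t(\xi)$. Finally, $p_r\ge r=\xi_i$. This proves (7), and Proposition 2 shows that $S_{\mathcal T}$ is not representable. □

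### 4.6. Consequences

*Proof of Corollary 1.* By Lemma 1, a set $S\subseteq\mathbb Z^n$ is representable if and only if, for some $d$, it is the projection of a hole-free set $\Gamma\subseteq\mathbb Z^{n+d}$. For fixed $d$ this is a Borel condition on the pair $(S,\Gamma)$. Countable unions of analytic sets are analytic, so the representable sets form an analytic family. Completeness follows from Theorems 1 and 2, using the map $\mathcal T\mapsto S_{\mathcal T}\times\{\boldsymbol 0\}\subseteq\mathbb Z^n$. □

*Proof of Theorem 4.* Call $(d,f)$ a *bound* for $S\subseteq\mathbb Z^8$ if the following holds. For every finite $E\subseteq S$ there are vectors $\boldsymbol z(\boldsymbol x)\in\mathbb Z^d$, $\boldsymbol x\in E$, with $\|\boldsymbol z(\boldsymbol x)\|_\infty\le f(\boldsymbol x)$, such that every integer point of
$$\operatorname{conv}\{(\boldsymbol x,\boldsymbol z(\boldsymbol x)):\boldsymbol x\in E\}$$
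projects into $S$. If a formulation with $d$ integer variables represents each $\boldsymbol x\in S$ with $\|\boldsymbol z\|_\infty\le f(\boldsymbol x)$, then $(d,f)$ is a bound.

Conversely, a set with a bound is representable. Each $\boldsymbol z(\boldsymbol x)$ has finitely many possible values, so by compactness one choice of all the $\boldsymbol z(\boldsymbol x)$, $\boldsymbol x\in S$, works for every $E$. The integer points in the convex hull of all the pairs $(\boldsymbol x,\boldsymbol z(\boldsymbol x))$ then form a hole-free set that projects onto $S$.

If $S$ is decidable and $f$ is computable, the requirement for each $E$ can be checked by a finite search. By Theorem 2(c), the programs that decide a tree $\mathcal T$ for which $S_{\mathcal T}$ has a bound with $f$ computable therefore form an arithmetical set. By Theorem 2(b), all these trees have branches. By Theorem 1, some decidable tree $\mathcal T$ with a branch is not among them. The set $S=S_{\mathcal T}$ has the required properties. □

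*Proof of Corollary 2.* (a) For nonempty $S\subseteq\mathbb Z^8$ let
$$S'=(S\times\{1\})\cup\big(\mathbb Z^8\times\{2,3,\dots\}\big),\qquad S^+=S'\cup\{\boldsymbol 0\}.$$
The set $S^+$ is an integral cone that depends continuously on $S$. If it is MICP representable, then so is its slice $S$.

Conversely, let $M$ induce a formulation of $S$. A formulation of $S'$ with integer variables $(\boldsymbol v,\boldsymbol\zeta,h)$ is given by
$$\boldsymbol x=(\boldsymbol v,h),\quad(\boldsymbol x',\boldsymbol y,\boldsymbol z')\in M,\quad\|(\boldsymbol v,\boldsymbol\zeta)-(\boldsymbol x',\boldsymbol z')\|_2^2\le s(h-1),\quad s\ge0,\quad h\ge1.$$
The projection of this closed convex set onto $(\boldsymbol v,\boldsymbol\zeta,h)$ lies between $\{h>1\}$ and $\{h\ge1\}$. So every vector with positive last coordinate is a recession direction of that projection. A nonzero rational linear map cannot vanish on all such integer vectors. Hence every nonconstant rational affine image has a nonzero integer recession direction, and $S'$ is rational MICP representable.

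Finite unions of nonempty rational MICP representable sets are rational MICP representable [9, Corollary 4], so $S^+$ is rational MICP representable too. Thus $S_{\mathcal T}^+$ is representable, in either sense, exactly when $\mathcal T$ has a branch. Integral cones form a closed subset of $2^{\mathbb Z^9}$, so the claim follows from Theorem 1 and Corollary 1.

(b) Choose $\boldsymbol\alpha\in\mathbb R^8$ such that $1,\alpha_1,\dots,\alpha_8$ are linearly independent over $\mathbb Q$. The map $\varphi(\boldsymbol x)=\boldsymbol\alpha^T\boldsymbol x-\lfloor\boldsymbol\alpha^T\boldsymbol x\rfloor$ is a bijection from $\mathbb Z^8\setminus\{\boldsymbol 0\}$ onto a countable set $X\subseteq(0,1)$. For $S\subseteq\mathbb Z^8\setminus\{\boldsymbol 0\}$ we have
$$\varphi(S)=\{\boldsymbol\alpha^T\boldsymbol x-z:\boldsymbol x\in S,\ z\in\mathbb Z\}\cap[0,1],$$
$$S=\{\boldsymbol x\in\mathbb Z^8:\exists z\in\mathbb Z\text{ s.t. }\boldsymbol\alpha^T\boldsymbol x-z\in\varphi(S)\}.$$
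Hence $S$ is MICP representable if and only if $\varphi(S)$ is. The claim follows from Theorems 1 and 2 and Corollary 1. □

## 5. Other omitted proofs

*Proof of Lemma 1.* (a) The set $\Gamma$ consists of the integer points of a projection of $M$, which is convex. It projects onto $S$ because $S\subseteq\mathbb Z^n$.

(b) Let $Q$ be the closed convex hull of $\{(\boldsymbol w,\|\boldsymbol w\|_2^2):\boldsymbol w\in\Gamma\}$. We claim that $(\boldsymbol w,s)\in Q$ implies $\boldsymbol w\in\operatorname{conv}(\Gamma)$.

By Carathéodory's theorem, $(\boldsymbol w,s)$ is a limit of convex combinations $\sum_{j=1}^{m+2}\lambda_j(\boldsymbol w^j,\|\boldsymbol w^j\|_2^2)$ with $\boldsymbol w^j\in\Gamma$. Pass to a subsequence along which the weights converge and each $\boldsymbol w^j$ is either constant or tends to infinity in norm. In the second case $\lambda_j\|\boldsymbol w^j\|_2^2$ is bounded, so $\lambda_j\to0$ and $\lambda_j\boldsymbol w^j\to\boldsymbol 0$. Hence $\boldsymbol w$ is a convex combination of the constant points, which proves the claim. A formulation of $S$ is therefore
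$$\boldsymbol x=(w_1,\dots,w_n),\qquad(\boldsymbol w,s)\in Q,\qquad\boldsymbol w\in\mathbb Z^m.$$

For a bounded box, choose one point of $\Gamma$ over each point of $S$ in the box. Their convex hull is a rational polytope. Its integer points belong to $\Gamma$ and project into the box, so it gives the required MILP formulation. □

*Proof of Lemma 2.* If $\boldsymbol x\notin H$, take $J_{\boldsymbol x}=\emptyset$. Otherwise fix a representation of $\boldsymbol x$ with at most nine terms, and let $J_{\boldsymbol x}$ consist of those $\kappa_j$ that belong to $\mathbb N$. Suppose $(k,t)$ is a tight flag with $k\notin J_{\boldsymbol x}$. Then all $\eta_j$ equal $t$ by (1), so $\tau(\boldsymbol x)=t$ is automatically divisible by $\pi_k$. This proves the first statement.

The existence of a representation with at most nine terms is a semialgebraic condition. We can therefore decide it and, when it holds, compute a representation with real algebraic entries [2]. To decide whether $\boldsymbol x\in H^\circ$, it remains to test whether $\boldsymbol x=\boldsymbol b(x_{10},x_{01})$ and whether $(x_{10},x_{01})$ is a pair in $\mathbb N^2$ that is not a flag.

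Finally, let $k\in J_{\boldsymbol x}$. If all $\kappa_j$ equal $k$, then every flag $(k,t)$ is tight, and there is at least one. Otherwise a tight flag $(k,t)$ must have $t$ among the $\eta_j$, which leaves finitely many cases to test. □

*Proof of Lemma 5.* Derivations $L\to L$ correspond to linear forms on the $L$-vector space $\Omega_{L/\mathbb Q}$ of Kähler differentials. The submodule $N=\sum_j\mathcal O\,dy_j$ is finitely generated and torsion-free over a valuation ring, so it is free. Suppose $dt/t\notin N$. Extend a basis of $N$ to a basis of $\Omega_{L/\mathbb Q}$. A suitable multiple of one coordinate form then maps $N$ into $\mathcal O$ and $dt/t$ outside $\mathcal O$, and this gives the required derivation.

It remains to exclude an identity
$$\frac{dt}{t}=\sum_jc_j\,dy_j,\qquad c_j\in\mathcal O.\tag{12}$$
Let $R$ be the localization of $\mathbb Q[t,y_1,\dots,y_r,c_1,\dots,c_r]$ at its intersection with the maximal ideal of $\mathcal O$. It is a Noetherian local domain whose maximal ideal contains $t\neq0$.

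We use two standard facts. First, let a Noetherian local domain that is not a field be contained in a finitely generated extension $L$ of its fraction field. Then it is dominated by a discrete valuation ring with fraction field $L$ [12, Tag 00PH]. Second, a complete discrete valuation ring containing $\mathbb Q$ is isomorphic to $E[[u]]$ for a field $E$ of characteristic zero [11, Chapter II, §4].

Together these give an embedding $L\subseteq E((u))$ under which all $y_j$ and $c_j$ lie in $E[[u]]$ and $t\in uE[[u]]$. Apply the derivation $d/du$ to (12). The right-hand side lies in $E[[u]]$. The left-hand side has a pole whose residue is the order of $t$, which is a positive integer. This is a contradiction. □

## References

[1] Basu, A., R. K. Martin, C. T. Ryan, G. Wang. 2017. Mixed-integer linear representability, disjunctions, and variable elimination. *IPCO 2017*, Lecture Notes in Computer Science 10328, 75–85.

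[2] Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

[3] Del Pia, A., J. Poskin. 2019. Characterizations of mixed binary convex quadratic representable sets. *Mathematical Programming* **177** 371–394.

[4] Foreman, M., D. J. Rudolph, B. Weiss. 2011. The conjugacy problem in ergodic theory. *Annals of Mathematics* **173** 1529–1586.

[5] Jeroslow, R. G., J. K. Lowe. 1984. Modelling with integer variables. *Mathematical Programming Studies* **22** 167–184.

[6] Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

[7] Lubin, M., J. P. Vielma, I. Zadik. 2022. Mixed-integer convex representability. *Mathematics of Operations Research* **47**(1) 720–749.

[8] Lubin, M., I. Zadik, J. P. Vielma. 2017. Mixed-integer convex representability. *IPCO 2017*, Lecture Notes in Computer Science 10328, 392–404.

[9] Lubin, M., I. Zadik, J. P. Vielma. 2017. Regularity in mixed-integer convex representability. arXiv:1706.05135v1.

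[10] Rogers, H., Jr. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

[11] Serre, J.-P. 1979. *Local Fields*. Springer.

[12] The Stacks Project Authors. *The Stacks Project*. https://stacks.math.columbia.edu.

[13] Todorčević, S. 2010. *Introduction to Ramsey Spaces*. Princeton University Press.

[14] Todorčević, S., Z. Vidnyánszky. 2021. A complexity problem for Borel graphs. *Inventiones Mathematicae* **226** 225–249.

[15] Xu, T., L. Wei, K. Yu. 2026. A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152.

[16] Zadik, I., M. Lubin, J. P. Vielma. 2024. Shapes and recession cones in mixed-integer convex representability. *Mathematical Programming* **204** 739–752.
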